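\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ht}{\mathcal{H}_2}
\newcommand{\bB}{\mathbf{B}}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Multimode diagnosis filters with free poles]{Multimode Diagnosis Filters with Free Poles: An Asymptotically Sharp Law for Noise, Order and Settling Time}
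\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dong, Sharifi Kolarijani and Mohajerin Esfahani characterized the $\Ht$-optimal residual filters for mode detection in switched affine systems when the filter denominator is given. We optimize over the denominator as well, requiring that the impulse response have $\ell_1$-norm at most $\delta$ after $T$ samples. The residual and the reference are scalar, all closed loops are stable, and an associated static problem is assumed to have a finite, positive value $J_0$. We prove that the least noise cost of a filter of large order $\nu\le T$ is $J_0/\Theta$, where
\[
\Theta=\frac{2T}{\pi}\arctan\Big(\frac{1+\delta^{1/T}}{1-\delta^{1/T}}\tan\frac{\pi\nu}{2T}\Big),
\]
up to a relative error $O(\delta+\nu^{-1}\ln\nu)$ that is uniform in $T$. A filter with equally spaced poles on a circular arc, given in closed form by the static solution, attains this accuracy. When $\nu$ grows in proportion to $\ln(1/\delta)$ and $T$ grows faster, every asymptotically optimal design has the same limiting pole distribution. We also find the exactly optimal denominator, at every order, when only the pole radius is constrained.
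\end{abstract}

\maketitle

\section{Introduction}
Mode-dependent control of a switched system requires knowledge of the active mode. When switches are caused by faults, the mode has to be inferred from noisy measurements. A common solution runs one filter for each candidate mode and selects the mode whose filter output, or residual, is small. Three properties of these filters matter. Their noise gain determines the thresholds, their settling time determines how long the wrong controller stays in the loop, and their order determines the cost of implementation. Averaging over more samples reduces the noise, but a filter with few states cannot average for a long time and then forget abruptly. This paper quantifies that conflict.

\subsection{Literature review}
The closest work comes from model-based diagnosis and from filter theory.

{\em Polynomial residual generators:} Nyberg and Frisk~\cite{NF} describe residual generators for differential-algebraic equations (DAEs) by a polynomial numerator and a stable denominator. Mohajerin Esfahani and Lygeros~\cite{ML} select the numerator by optimization. Our starting point is the paper of Dong, Sharifi Kolarijani and Mohajerin Esfahani~\cite{DKM}. For a \emph{given} denominator, their Theorem~3.1 expresses the design of a noise-optimal bank of mode detection filters as a finite program with nonlinear matrix inequalities. The response time is estimated afterwards from the resulting filter~\cite[Theorem~3.8]{DKM}, and the fixed denominator is named as a source of conservatism~\cite[Remark~3.5]{DKM}.

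Later work on related diagnosis problems makes the denominator a decision variable. In~\cite[Theorem~3.1]{DPPM} this leads to a bilinear program, which is treated by alternating optimization. The same bilinearity is noted in~\cite[Remark~3.2]{DSMT}. These formulations do not determine the best achievable noise level or the poles that achieve it. Low-pass filtering of residuals is studied, for instance, in~\cite{ZZ}.

{\em Noise and response time of linear filters:} Optimal filtering with finite memory and unrestricted order goes back to Zadeh and Ragazzini~\cite{ZR}. Networks of fixed order with a small product of response time and bandwidth were designed numerically in~\cite{JS}. For prescribed poles, the least white-noise gain at unit static gain is the reciprocal of a sum of Poisson kernels. This is a classical reproducing kernel computation; see~\cite{NHG} for the role of that sum in identification.

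Equally spaced poles of equal modulus are familiar from frequency-sampling filters~\cite{RG}. Fran\c{c}ois, Orvieto and Bach~\cite{FOB} use an arc of such poles to approximate a pure delay by a linear recurrence, and they prove lower bounds for that approximation problem. Our construction combines this known pole pattern with the reproducing kernel. The main new ingredient is the converse, an inequality valid for all stable pole locations that matches the construction including its leading constant. We are not aware of an earlier result of this kind, even for a scalar signal in white noise.

\subsection{Main contributions}
We keep the objective and the constraints of~\cite[Theorem~3.1]{DKM}, release the denominator, and prescribe a settling time $T$ with tolerance $\delta$. The residual and the reference are scalar, and the stability and nondegeneracy conditions of Assumption~\ref{as:main} are in force.
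\begin{itemize}
\item {\bf Optimal value over all denominators:} We determine the least noise cost at order $\nu\le T$ up to a relative error $O(\delta+\nu^{-1}\ln\nu)$, uniformly in $T$ (Theorem~\ref{thm:main}). This gives the asymptotic order needed to come within a given factor of the best filter of unrestricted order (Corollary~\ref{cor:order}).
\item {\bf Explicit filters:} The bound is attained by a closed-form design (Proposition~\ref{prop:design}). It needs the solution of one static problem, which has one variable per sensor and does not depend on $\nu$, $T$ or $\delta$. No matrix inequality is solved.
\item {\bf Location of the poles:} If $\nu$ grows in proportion to $\ln(1/\delta)$ and $T$ grows faster, the limiting pole distribution of this design is necessary for asymptotic optimality. Real poles are then strictly suboptimal (Theorem~\ref{thm:poles}). If only the pole radius is constrained, a repeated real pole is exactly optimal at every order (Proposition~\ref{prop:radius}).
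\end{itemize}

Section~\ref{sec:problem} sets up the design problem and Section~\ref{sec:main} states the results, including a false-alarm certificate. The proofs are collected in Section~\ref{sec:proofs}. Section~\ref{sec:examples} evaluates the formulas on examples, and Section~\ref{sec:conclusion} lists open questions.

\medskip\noindent{\bf Notation.}
The Euclidean norm and the induced matrix norm are written $\|\cdot\|$. The imaginary unit is $\ii$, the open unit disk is $\D$, and $t_+=\max\{t,0\}$. We identify a sequence $(g_k)_{k\ge0}$ with $g(w)=\sum_kg_kw^k$ and write $\|g\|_1$ and $\|g\|_2$ for its $\ell_1$- and $\ell_2$-norms. The square-summable sequences form the Hardy space $H^2$. The backward shift $S$ acts by $(Sg)_k=g_{k+1}$, so $S^Tg$ is the tail of $g$ from index $T$. Transposition is denoted by $\top$. The Poisson kernel
\[
P(w)=\frac{1-|w|^2}{|1-w|^2}
\]
is positive and harmonic on $\D$.

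\section{Model Description and Problem Statement}\label{sec:problem}
We first recall the model of~\cite{DKM} and then formulate the design problem with free poles.

\subsection{Model description}
The plant has $n\ge2$ modes and obeys
\begin{equation}\label{eq:system}
\begin{aligned}
x(k+1)&=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k)+E_{\sigma(k)}d(k)+W_{\sigma(k)}\omega(k),\\
y(k)&=C_{\sigma(k)}x(k)+D_{\sigma(k)}\omega(k),\qquad u(k)=K_{\hat\sigma(k)}y(k).
\end{aligned}
\end{equation}
Here $x(k)\in\R^{n_x}$ is the state, $y(k)\in\R^{n_y}$ the measurement, $d(k)\in\R$ the reference and $\omega(k)$ the noise. The plant mode $\sigma(k)$ is unknown and the controller mode $\hat\sigma(k)$ is known. The loop has status $\mathsf S_{ih}$ at time $k$ if $\hat\sigma(k)=i$ and $\sigma(k)=h$.

The bank contains one filter for each pair $(i,j)$, and these are designed separately. We fix the pair and mostly omit it from the notation. With $A^{cl}_h=A_h+B_hK_iC_h$, the noise transfer function and the steady-state reference gain in status $\mathsf S_{ih}$ are
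\[
\T_h(\q)=C_h(\q I-A_h^{cl})^{-1}(W_h+B_hK_iD_h)+D_h,\qquad v_h=C_h(I-A_h^{cl})^{-1}E_h,
\]
where $\q$ is the forward time shift. Put $\W=[\T_1~\cdots~\T_n]$. In the matched status $\mathsf S_{ij}$ the equation error
\begin{equation}\label{eq:dae}
e=H(\q)\begin{bmatrix}x\\ d\end{bmatrix}+Ly+G\omega
\end{equation}
vanishes, where
\[
H(\q)=\begin{bmatrix}A_j^{cl}-\q I&E_j\\ C_j&0\end{bmatrix},\qquad
L=\begin{bmatrix}0\\-I\end{bmatrix},\qquad
G=\begin{bmatrix}W_j+B_jK_iD_j\\ D_j\end{bmatrix}.
\]

A \emph{design of order $\nu$} is a pair $(a,N)$. The denominator $a$ is a real monic polynomial of degree $\nu$ whose roots, called the poles, lie in $\D$. The numerator $N$ is a real polynomial row vector of length $n_x+n_y$ and degree at most $\nu-1$. Thus $\nu=d_N+1$ in the notation of~\cite{DKM}. We write
\[
\Phi=a^{-1}N=\sum_{k\ge1}\Phi_k\q^{-k},\qquad \F=\Phi L,\qquad r=\F[y].
\]

\subsection{Problem statements}
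The residual $r$ has to be decoupled from $(x,d)$ in the matched mode and sensitive to $d$ in every other mode:
\begin{equation}\label{eq:constraints}
N(\q)H(\q)=0,\qquad |\F(1)v_h|\ge1\quad\text{for all }h\ne j.
\end{equation}
Its noise cost is
\[
J(\F)=\sum_{h=1}^n\|\F\T_h\|_{\Ht}^2=\|\F\W\|_{\Ht}^2 .
\]
The program in~\cite[Theorem~3.1]{DKM} minimizes $J$ subject to~\eqref{eq:constraints} for a fixed $a$. Once $a$ is free, the cost can be made arbitrarily small by slowing the filter down, so a speed requirement is needed. We impose
\begin{equation}\label{eq:settling}
\sum_{k>T}\|\Phi_k\|\le\delta .
\end{equation}
The left-hand side is the worst-case gain from equation errors more than $T$ samples old to the residual; see~\eqref{eq:residual}.

\medskip\noindent{\bf Problem 1.} (Optimal bank of filters with free poles) Given positive integers $\nu,T$ and a tolerance $\delta\in(0,1)$, find
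\[
J^*(\nu,T,\delta)=\inf\big\{J(\F):(a,N)\text{ has order }\nu\text{ and satisfies \eqref{eq:constraints}, \eqref{eq:settling}}\big\}
\]
and designs that approach this value.

\medskip
The answer involves the subspace $\mathcal Z=\{N(1)L: N\text{ polynomial},\ NH=0\}$ of attainable steady-state gains, and the static problem
\begin{equation}\label{eq:static}
J_0=\inf\big\{\|z\W(1)\|^2: z\in\mathcal Z,\ |zv_h|\ge1\text{ for all }h\ne j\big\}.
\end{equation}
Fixing the signs of the numbers $zv_h$, up to a common sign, splits~\eqref{eq:static} into $2^{n-2}$ convex quadratic programs in $n_y$ variables. In particular, the infimum is attained when it is finite.

\begin{assumption}[Stability and nondegeneracy]\label{as:main}
The eigenvalues of $A_1^{cl},\dots,A_n^{cl}$ lie in $\D$, and $0<J_0<\infty$.
\end{assumption}

Finiteness of $J_0$ means that~\eqref{eq:constraints} is feasible at some order. Positivity holds, for example, if $\W(1)$ has full row rank.

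\begin{remark}[Attainable gains]
If $v_j\neq0$, then $\mathcal Z=\{z:zv_j=0\}$. Indeed, $Lv_j$ lies in the range of $H(1)$, which gives one inclusion. Conversely, let $zv_j=0$ and $b(\q)=C_j\adj(\q I-A_j^{cl})E_j$. The polynomial
\[
N=\big((v_j^\top b)z-(zb)v_j^\top\big)\begin{bmatrix}C_j\adj(\q I-A_j^{cl})&\det(\q I-A_j^{cl})I\end{bmatrix}
\]
satisfies $NH=0$ and $N(1)L=-\det(I-A_j^{cl})^2\|v_j\|^2z$.
\end{remark}

\section{Main Result}\label{sec:main}
We give the optimal value and the optimal filters first, and then a threshold that uses the settling constraint.

\subsection{Filter design: optimal value and optimal poles}
For real $T>0$, $0\le\nu\le T$ and $\Lambda>0$, define
\begin{equation}\label{eq:Theta}
\Theta(\nu,T,\Lambda)=\frac{T}{2\pi}\int_{-\pi\nu/T}^{\pi\nu/T}P\big(\e^{-\Lambda/T+\ii\theta}\big)\,d\theta
=\frac{2T}{\pi}\arctan\Big(\coth\frac{\Lambda}{2T}\,\tan\frac{\pi\nu}{2T}\Big).
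\end{equation}
The value at $\nu=T$ is $T$. For $\Lambda\le0$ we set $\Theta(\nu,T,\Lambda)=T$. The next theorem shows that $\Theta$ is the effective number of samples over which a filter can average.

\begin{theorem}[Optimal bank of filters: free poles]\label{thm:main}
Under Assumption~\ref{as:main} there are constants $c$ and $\nu_*$, depending only on the system and controller matrices, with the following property. Let $\nu_*\le\nu\le T$ be integers, let $\delta\in(0,1)$, and put $\Lambda=\ln(1/\delta)$ and $\Theta=\Theta(\nu,T,\Lambda)$. Then
\begin{equation}\label{eq:main}
\Big(1-c\,\delta-c\,\frac{\ln\nu}{\nu}\Big)\frac{J_0}{\Theta}\ \le\ J^*(\nu,T,\delta)\ \le\ \Big(1+c\,\frac{\ln\nu}{\nu}\Big)\frac{J_0}{\Theta}.
\end{equation}
The design~\eqref{eq:design} below, with $\Lambda_0=\Lambda+2\ln(\nu+\Lambda)$, is feasible and meets the upper bound.
\end{theorem}
\begin{proof}See Section~\ref{sec:proofs-design}.\end{proof}

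To describe the design, fix a minimizer $z$ of~\eqref{eq:static} and a polynomial $N_0(\q)=\sum_{m=0}^{\kappa}N_{0,m}\q^m$ with $N_0H=0$ and $N_0(1)L=z$. Put $c_0=\sum_m\|N_{0,m}\|$. The function $\Omega(\theta)=\|N_0(\e^{\ii\theta})L\W(\e^{\ii\theta})\|^2$ is smooth, periodic and even, with $\Omega(0)=J_0$. Hence there is $c_1\ge0$ such that
\begin{equation}\label{eq:c1}
\Omega(\theta)\le J_0+c_1|1-\e^{\ii\theta}|^2\qquad\text{for all }\theta .
\end{equation}
Given integers $\kappa<\nu\le T$ and a number $\Lambda_0>0$, let $\nu_0=\nu-\kappa$ and $T_0=T-\kappa$, and define
\[
\lambda_l=\exp\frac{-\Lambda_0+\ii\pi(2l-\nu_0-1)}{T_0},\qquad
a_0(\q)=\prod_{l=1}^{\nu_0}(\q-\lambda_l),\qquad
\Delta=\sum_{l=1}^{\nu_0}P(\lambda_l).
\]
The design is
\begin{equation}\label{eq:design}
a(\q)=\q^{\kappa}a_0(\q),\qquad N(\q)=\frac{a_0(\q)-\q^{\nu_0}a_0(1/\q)}{\Delta\,(\q-1)}\,N_0(\q).
\end{equation}
The following bounds hold at every order $\nu>\kappa$.

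\begin{proposition}[Explicit design]\label{prop:design}
Under Assumption~\ref{as:main}, the pair~\eqref{eq:design} is a design of order $\nu$ that satisfies~\eqref{eq:constraints}, and
\[
J(\F)\le\frac{J_0}{\Delta}+\frac{4c_1}{\Delta^2},\qquad
\sum_{k>T}\|\Phi_k\|\le\frac{c_0\sqrt{T_0/\Delta}}{\e^{\Lambda_0}-1},\qquad
\Delta\ge\Theta(\nu_0-1,T_0,\Lambda_0)-2T_0\e^{-\Lambda_0}.
\]
\end{proposition}
\begin{proof}See Section~\ref{sec:proofs-design}.\end{proof}

The law takes a simple form for filters whose order is small compared with their settling time. In the regime
\begin{equation}\label{eq:regime}
\Lambda=\ln(1/\delta)\to\infty,\qquad T/\Lambda\to\infty,\qquad \nu/\Lambda\to\alpha\in(0,\infty),
\end{equation}
we have $\Theta/T\to\frac2\pi\arctan(\pi\alpha)$. Theorem~\ref{thm:main} then gives
\begin{equation}\label{eq:limit}
\frac{T\,J^*(\nu,T,\delta)}{J_0}\longrightarrow\frac{\pi/2}{\arctan(\pi\alpha)} .
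\end{equation}

\begin{corollary}[Required order]\label{cor:order}
Suppose that Assumption~\ref{as:main} holds, $\delta\to0$ and $T/\ln(1/\delta)\to\infty$. Then $\inf_\nu J^*(\nu,T,\delta)=(1+o(1))J_0/T$. For fixed $\gamma>0$, the least order $\nu$ with $J^*(\nu,T,\delta)\le(1+\gamma)J_0/T$ is
\[
\Big(\frac1\pi\tan\frac{\pi}{2(1+\gamma)}+o(1)\Big)\ln\frac1\delta .
\]
\end{corollary}
\begin{proof}See Section~\ref{sec:proofs-design}.\end{proof}

The leading term depends on neither the plant nor $T$. The pole pattern that achieves it is also forced.

\begin{theorem}[Poles of asymptotically optimal filters]\label{thm:poles}
Under Assumption~\ref{as:main}, consider a sequence of feasible designs for Problem~1 in the regime~\eqref{eq:regime}, with poles $\lambda_1,\dots,\lambda_\nu$. If $J(\F)/J^*\to1$, then the empirical distribution of the points $(T/\Lambda)(1-\lambda_l)$ converges weakly to the uniform distribution on the segment $\{1+\ii t:|t|\le\pi\alpha\}$. In particular, every sequence of feasible designs with only real poles satisfies $\liminf J(\F)/J^*>1$ in this regime.
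\end{theorem}
\begin{proof}See Section~\ref{sec:proofs-design}.\end{proof}

The exponential rate in the transient estimate of~\cite[Theorem~3.8]{DKM} is the largest modulus of a pole. If one constrains this rate in place of~\eqref{eq:settling}, the optimal denominator is different and can be found exactly.

\begin{proposition}[Prescribed pole radius]\label{prop:radius}
Let Assumption~\ref{as:main} hold and let $0\le\rho<1$. Suppose that $(a,N)$ has order $\nu$, satisfies~\eqref{eq:constraints}, and has all poles in $|\lambda|\le\rho$. Put $a_\rho(\q)=(\q-\rho)^\nu$. Then the design $\big(a_\rho,\,a_\rho(1)N/a(1)\big)$ also satisfies~\eqref{eq:constraints}, and none of the norms $\|\F\T_h\|_{\Ht}$ increases. Hence $a_\rho$ is an optimal denominator under this constraint, for every order.
\end{proposition}
\begin{proof}See Section~\ref{sec:proofs-design}.\end{proof}

\begin{remark}[Scope]
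The two sides of~\eqref{eq:main} agree asymptotically when $\nu\to\infty$ and $\delta\to0$, at arbitrary relative rates. The theorem does not give the exact value of $J^*$ at a fixed small order. The choice of signs in~\eqref{eq:static} remains combinatorial, but it is made once for all $(\nu,T,\delta)$.
\end{remark}

\subsection{Performance certificates}
Under~\eqref{eq:settling}, the prescribed time $T$ can take the place of the estimated matched time of~\cite{DKM}. The noise term below is handled by the sub-Gaussian argument of that paper. Distinct poles and a steady state before the switch are not needed.

\begin{proposition}[False-alarm certificate]\label{prop:certificate}
Let Assumption~\ref{as:main} hold, and let a feasible design for Problem~1 run from rest at time $0$. Suppose that the $\omega(k)$ are independent and that $\mathbf E[\e^{\xi^\top\omega(k)}]\le\e^{\zeta_\omega^2\|\xi\|^2/2}$ for all $\xi$. Extend $x,d,y,\omega$ by zero to negative times, and suppose that the error~\eqref{eq:dae} satisfies $\sup_k\mathbf E\|e(k)\|\le\bar e<\infty$. For $\beta\in(0,1]$ put
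\[
\varepsilon=\frac{2\delta\bar e}{\beta}+\zeta_\omega\sqrt{2J(\F)\ln(4/\beta)} .
\]
Then, for every $t\ge T$,
\[
\mathbf{Pr}\big[\,|r(t)|>\varepsilon\text{ and the status is }\mathsf S_{ij}\text{ at times }t-T,\dots,t-1\,\big]\le\beta .
\]
The signals $\sigma$ and $\hat\sigma$ may depend on the noise.
\end{proposition}
\begin{proof}See Section~\ref{sec:proofs-certificate}.\end{proof}

\section{Technical Proofs of Main Results}\label{sec:proofs}
Constants in $O(\cdot)$ depend only on the system and controller matrices. The same is true of the thresholds implied by ``for large $\nu$''.

\subsection{Proofs of results in filter design}\label{sec:proofs-design}
We need three lemmas. The first shows that small changes of the parameters have little effect on $\Theta$.

\begin{lemma}[Regularity of $\Theta$]\label{lem:Theta}
Let $0<\nu\le T$, $\Lambda>0$, $R=\nu+\Lambda$ and $\Theta=\Theta(\nu,T,\Lambda)$.
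\begin{itemize}
\item[(i)] We have $\Theta\ge\nu$ and $\Theta\ge T\nu^2/R^2$.
\item[(ii)] For each $K>0$ there is $K'$ with the following property. If $\nu\ge K'$, $0<\nu'\le T'$ and
\[
|\nu'-\nu|\le K,\qquad |T'-T|\le KT/\nu,\qquad |\Lambda'-\Lambda|\le K\ln R,
\]
then $|\Theta(\nu',T',\Lambda')/\Theta-1|\le K'\nu^{-1}\ln\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\Theta$ is continuous on the convex set $\{0<\nu\le T,\ \Lambda\in\R\}$. The integrand in~\eqref{eq:Theta} decreases in $|\theta|\le\pi$. So $\Theta$ is increasing and concave in $\nu$, with values $0$ and $T$ at the endpoints. This gives $\Theta\ge\nu$ and $0\le\partial_\nu\ln\Theta\le1/\nu$.

For $\nu<T$, let $X$ be the argument of the arctangent. Using $\arctan X\ge X/\sqrt{1+X^2}$, we get
\[
0\le-\partial_\Lambda\ln\Theta=\frac{X}{(1+X^2)\arctan X}\cdot\frac1{T\sinh(\Lambda/T)}\le\frac{\min\{1,1/X\}}{T\sinh(\Lambda/T)} .
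\]
Here $T\sinh(\Lambda/T)\ge\Lambda$ and $XT\sinh(\Lambda/T)=2T\cosh^2\frac{\Lambda}{2T}\tan\frac{\pi\nu}{2T}\ge\nu$. Therefore
\[
|\partial_\Lambda\ln\Theta|\le\min\Big\{\frac1{|\Lambda|},\frac1\nu\Big\}\le\frac2{\nu+|\Lambda|}.
\]
Integrating from $\Lambda=0$, where $\Theta=T$, completes the proof of (i).

Since $\Theta$ is homogeneous of degree one, Euler's identity gives
\[
T\partial_T\ln\Theta=1-\nu\partial_\nu\ln\Theta-\Lambda\partial_\Lambda\ln\Theta\in[0,2].
\]
The three derivative bounds also hold for $\Lambda<0$. Integrate them along the segment from $(\nu,T,\Lambda)$ to $(\nu',T',\Lambda')$. If $\nu$ is large in terms of $K$, the quantities $\nu$, $T$ and $\nu+|\Lambda|$ stay above half their initial values on this segment. So $\ln\Theta$ changes by at most $6K/\nu+4KR^{-1}\ln R$. As $R^{-1}\ln R\le\nu^{-1}\ln\nu$ for $\nu\ge3$, claim (ii) follows.
\end{proof}

The second lemma is the finite-dimensional case of the Beurling--Lax theorem, in which the inner function is a Blaschke--Potapov product; see, e.g.,~\cite{Dym}.

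\begin{lemma}[Finite-dimensional model spaces]\label{lem:BL}
Let $\mathcal M\subset H^2(\C^p)$ be a $\nu$-dimensional $S$-invariant subspace, and let $\bar\lambda_1,\dots,\bar\lambda_\nu$ be the eigenvalues of $S$ on $\mathcal M$, with algebraic multiplicity. There is a rational $p\times p$ matrix $\bB$, analytic and contractive on $\overline\D$ and unitary on the unit circle, such that
\[
\mathcal M^\perp=\bB H^2(\C^p),\qquad \bB(1)=I,\qquad |\det\bB(w)|=\prod_{l=1}^\nu\Big|\frac{w-\lambda_l}{1-\bar\lambda_lw}\Big| .
\]
The reproducing kernel of $\mathcal M$ is $(I-\bB(w)\bB(s)^*)/(1-\bar sw)$. In particular, the functional $f\mapsto\xi^*f(1)$ on $\mathcal M$ is represented by $(I-\bB(w))\xi/(1-w)$ and has squared norm $\xi^*\bB'(1)\xi$.
\end{lemma}

We also use the Green function of the disk and the potential of a positive measure $\mu$,
\[
\Gamma(w,s)=\ln\Big|\frac{1-\bar sw}{w-s}\Big|=\Gamma(s,w)\ge0,\qquad \Gamma\mu(w)=\int\Gamma(w,s)\,d\mu(s).
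\]
By the Riesz decomposition theorem~\cite[Chapter~4]{AG}, a nonnegative superharmonic function on $\D$ that tends to zero at the unit circle is the potential of a positive measure.

The third lemma is the main step of the paper. It does not involve the plant.

\begin{lemma}[Averaging inequality]\label{lem:key}
Let $1\le\nu\le T$ be integers, $\Lambda\in\R$ and $R\ge1$. Let
\[
g(w)=\frac{p(w)}{\prod_{l=1}^\nu(1-\bar\lambda_lw)},\qquad \deg p<\nu,\quad\lambda_l\in\D,
\]
and suppose that $\|S^Tg\|_2\le R^{-2}\e^{-\Lambda}\|g\|_2$. Then
\begin{equation}\label{eq:key}
\Big|\sum_{k<T}g_k\Big|^2\le(1+R^{-2})^2\Big(\Theta(\nu,T,\Lambda)+\frac T{R^2}\Big)\|g\|_2^2 .
\end{equation}
If $\Lambda>0$, let $\mu$ be the uniform measure of total mass $T$ on the circle $|w|=\e^{-\Lambda/T}$. Then, for every bounded nonnegative superharmonic function $\psi$ on $\D$, inequality~\eqref{eq:key} also holds with $\Theta$ replaced by
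\begin{equation}\label{eq:psi}
\sum_{l=1}^\nu\psi(\lambda_l)+\int(P-\psi)_+\,d\mu .
\end{equation}
\end{lemma}

\begin{proof}
For $\Lambda\le0$ we have $\Theta=T$, and the Cauchy--Schwarz inequality suffices. Let $\Lambda>0$. For the constant function $\psi=P(\e^{(-\Lambda+\ii\pi\nu)/T})$, the arc on which $P\ge\psi$ has $\mu$-measure $\nu$, so~\eqref{eq:psi} equals $\Theta$. It is therefore enough to prove the second statement.

\emph{Step 1: a model space that records the tail.}
Let $\mathcal K$ be the space of all functions of the same form as $g$, with the same $\lambda_l$. It is $\nu$-dimensional and $S$-invariant, and $S$ has the eigenvalues $\bar\lambda_l$ on it. Put $\eta=\e^{-\Lambda}/R$. The space
\[
\mathcal M=\big\{(f,\ \eta^{-1}S^Tf)^\top:f\in\mathcal K\big\}\subset H^2(\C^2)
\]
has the same properties, because $S$ commutes with $S^T$. Let $\bB$ be given by Lemma~\ref{lem:BL}, and define
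\[
\Psi(w)=\frac{(w^T,\,-\eta)^\top}{\sqrt{1+\eta^2}},\qquad\xi=\Psi(1).
\]
The element of $\mathcal M$ associated with $g$ has squared norm at most $(1+R^{-2})\|g\|_2^2$. The functional $f\mapsto\xi^*f(1)$ takes the value $(1+\eta^2)^{-1/2}\sum_{k<T}g_k$ on it. Since $\eta\le1/R$, we obtain
\begin{equation}\label{eq:step1}
\Big|\sum_{k<T}g_k\Big|^2\le(1+R^{-2})^2\,\xi^*\bB'(1)\xi\;\|g\|_2^2 .
\end{equation}

\emph{Step 2: factorization.}
The inner product of $(f,\eta^{-1}S^Tf)^\top$ with $\Psi$ is a multiple of $f_T-f_T=0$. Hence $\Psi=\bB\phi$ for some $\phi\in H^2(\C^2)$. The function $\phi$ is rational and has norm one on the unit circle, so it is analytic on $\overline\D$. It has no zeros there, since $\Psi$ has none, and $\phi(1)=\xi$. Differentiating $\Psi=\bB\phi$ at $1$ gives
\[
\xi^*\bB'(1)\xi=\frac{T}{1+\eta^2}-\xi^*\phi'(1).
\]
In particular, $\xi^*\phi'(1)$ is real.

The function $V=-\ln\|\phi\|$ is superharmonic, vanishes on the unit circle, and is nonnegative on $\D$. Thus $V=\Gamma\tau$ for a positive measure $\tau$. As $w\uparrow1$ along the real axis, $V(w)/(1-w)\to\xi^*\phi'(1)$ and $\Gamma(w,s)/(1-w)\to P(s)$. By Fatou's lemma, $\xi^*\phi'(1)\ge\int P\,d\tau$. Therefore
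\begin{equation}\label{eq:step2}
\xi^*\bB'(1)\xi\le T-\int P\,d\tau .
\end{equation}

\emph{Step 3: comparison of potentials.}
A $2\times2$ matrix and its adjugate have the same norm. From $(\det\bB)\phi=(\adj\bB)\Psi$ we get $|\det\bB|\,\|\phi\|\le\|\Psi\|$ on $\D$. With $t=T\ln(1/|w|)$, this reads
\[
V(w)+\sum_l\Gamma(w,\lambda_l)\ge U(t):=-\frac12\ln\frac{\e^{-2t}+\eta^2}{1+\eta^2}.
\]
We have $U(0)=0$ and $U'(t)=(1+\eta^2\e^{2t})^{-1}>0$. For $t\le\Lambda$ this derivative is at least $(1+R^{-2})^{-1}$. Moreover, $\Gamma\mu(w)=\min\{t,\Lambda\}$ by Jensen's formula. Consequently,
\begin{equation}\label{eq:step3}
\Gamma\tau+\sum_l\Gamma(\cdot,\lambda_l)\ge(1+R^{-2})^{-1}\,\Gamma\mu\qquad\text{on }\D .
\end{equation}

\emph{Step 4: a test function.}
The function $Q=\min\{P,\psi\}$ is nonnegative and superharmonic. For each integer $k\ge1$, the truncation $Q_k=\min\{Q,k\ln(1/|w|)\}$ is the potential of a positive measure. Integrate~\eqref{eq:step3} against that measure and use Tonelli's theorem and the symmetry of $\Gamma$. Letting $Q_k\uparrow Q$ gives
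\[
\int Q\,d\tau+\sum_lQ(\lambda_l)\ge(1+R^{-2})^{-1}\int Q\,d\mu .
\]
By the mean value property, $\int P\,d\mu=T$. Hence $\int Q\,d\mu=T-\int(P-\psi)_+\,d\mu\le T$. On the left we use $Q\le P$ in the integral and $Q\le\psi$ in the sum. This yields
\[
\int P\,d\tau+\sum_l\psi(\lambda_l)\ge T-\int(P-\psi)_+\,d\mu-\frac T{R^2}.
\]
Together with~\eqref{eq:step1} and~\eqref{eq:step2}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
The $\lambda_l$ are distinct, because $\nu_0\le T_0$, and they form a set closed under conjugation. So $a_0$ is real. The numerator of the fraction in~\eqref{eq:design} vanishes at $1$, so $N$ is a polynomial of degree at most $\nu-1$. Define
\[
b(w)=\prod_{l=1}^{\nu_0}\frac{w-\lambda_l}{1-\bar\lambda_lw},\qquad g(w)=\frac{1-b(w)}{\Delta\,(1-w)} .
\]
Then $b(1)=1$ and $b'(1)=\Delta$. The scalar case of Lemma~\ref{lem:BL} gives $g(1)=1$ and $\|g\|_2^2=1/\Delta$. Substitution shows that
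\begin{equation}\label{eq:Phi}
\Phi(\q)=\q^{-1}g(\q^{-1})\,\q^{-\kappa}N_0(\q).
\end{equation}
Hence $NH=0$ and $\F(1)=z$, which proves~\eqref{eq:constraints}. By~\eqref{eq:c1},
\[
J(\F)\le J_0\|g\|_2^2+c_1\frac{\|1-b\|_2^2}{\Delta^2}\le\frac{J_0}\Delta+\frac{4c_1}{\Delta^2}.
\]

Every $\lambda_l$ is a root of $w^{T_0}=\epsilon$, where $\epsilon=(-1)^{\nu_0+1}\e^{-\Lambda_0}$. The sequence $(g_k)$ is a linear combination of the sequences $(\lambda_l^k)$, so $g_{k+T_0}=\epsilon g_k$ for all $k\ge0$. By~\eqref{eq:Phi} and the Cauchy--Schwarz inequality,
\[
\sum_{k>T}\|\Phi_k\|\le c_0\sum_{k\ge T_0}|g_k|=\frac{c_0}{\e^{\Lambda_0}-1}\sum_{k<T_0}|g_k|\le\frac{c_0\sqrt{T_0/\Delta}}{\e^{\Lambda_0}-1}.
\]

It remains to bound $\Delta$. The sum of $P$ over all roots of $w^{T_0}=\epsilon$ is the derivative at $1$ of the Blaschke product $(w^{T_0}-\epsilon)/(1-\epsilon w^{T_0})$. It equals $T_0(1+\epsilon)/(1-\epsilon)\ge T_0(1-2\e^{-\Lambda_0})$. Write the roots as $w(t)=\e^{(-\Lambda_0+2\pi\ii t)/T_0}$ with $t\in(-T_0/2,T_0/2]$. The roots other than the $\lambda_l$ have $|t|\ge(\nu_0+1)/2$. At each of them, $P(w(t))$ is at most the integral of $P(w(\cdot))$ over the adjacent unit interval on the side of the origin. These intervals have disjoint interiors and lie in $(\nu_0-1)/2\le|t|\le T_0/2$. So the omitted roots contribute at most $T_0-\Theta(\nu_0-1,T_0,\Lambda_0)$, and subtraction gives the claim.
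\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $R=\nu+\Lambda$.

\emph{Upper bound.}
We have $\e^{-\Lambda_0}=\delta/R^2$. Proposition~\ref{prop:design} and Lemma~\ref{lem:Theta} give
\[
\Delta\ge\big(1-O(\nu^{-1}\ln\nu)\big)\Theta-2T/R^2\ge\big(1-O(\nu^{-1}\ln\nu)\big)\Theta .
\]
For large $\nu$ it follows that $\Delta\ge\Theta/2\ge\max\{\nu/2,\,T/R^2\}$. The tail bound in Proposition~\ref{prop:design} is then at most $2c_0\delta/R\le\delta$, so the design is feasible. Its cost is at most $(1+O(1/\nu))J_0/\Delta$, as required.

\emph{Lower bound: reduction to a scalar sequence.}
Let $\chi(w)=\prod_h\det(I-wA_h^{cl})$. This real polynomial has no zeros in $\overline\D$. The function $\ln|\chi(\e^{\ii\theta})/\chi(1)|$ is smooth, even and zero at $\theta=0$, so it is at most $k_0\theta^2/8$ on $[-\pi,\pi]$ for some integer $k_0\ge0$. On that interval, $\cos(\theta/2)\le\e^{-\theta^2/8}$. Hence the scalar factor in
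\[
M(w)=\Big(\frac{1+w}2\Big)^{k_0}\frac{\chi(w)}{\chi(1)}\,\W(1/w)
\]
has modulus at most one on the unit circle. The matrix $M$ is a polynomial, of degree $\kappa_1$ say, and $M(1)=\W(1)$.

Take any feasible design and write $J=J(\F)$. The vector $\F(1)$ is feasible for~\eqref{eq:static}, so there is a real unit vector $\xi$ with $\F(1)\W(1)\xi\ge\sqrt{J_0}$. Define $f(w)=w^{-1}\F(1/w)M(w)\xi$ and $T_1=T+\kappa_1$. Then
\begin{equation}\label{eq:f}
f(1)\ge\sqrt{J_0},\qquad\|f\|_2^2\le J,\qquad\|S^{T_1}f\|_1=O(\delta),
\end{equation}
where the last bound follows from~\eqref{eq:settling}. The function $f$ has the form required in Lemma~\ref{lem:key}, with the $\nu$ poles of the design and $\kappa_1$ further poles $\lambda_l=0$. So far we have not used $\nu_*\le\nu\le T$.

\emph{Lower bound: control of the tail in $\ell_2$.}
We may assume that $J\le2J_0/\Theta$. Lemma~\ref{lem:Theta}(i) then gives $\sqrt{TJ}=O(R/\nu)$. To obtain a relative $\ell_2$ bound on the tail that is uniform in $T$, we smooth $f$. Put
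\[
m=\lceil T/\nu\rceil,\qquad\lambda_*=\e^{-\Lambda/m},\qquad\ell(w)=\frac{1-\lambda_*}{1-\lambda_*w},\qquad g=\ell f .
\]
Let $\nu'=\nu+\kappa_1+1$ and $T'=T_1+m$, so that $\nu'\le T'$. We have
\[
\ell(1)=\|\ell\|_1=1,\qquad\|S^m\ell\|_1=\delta,\qquad\|\ell\|_2^2\le1-\lambda_*\le\frac{\Lambda\nu}T\le\frac{R^2}T .
\]
Thus $g(1)\ge\sqrt{J_0}$ and $\|g\|_2^2\le J$.

Split $f$ at the index $T_1$. In a coefficient $g_k$ with $k\ge T'$, the initial part of $f$ is multiplied only by coefficients of $\ell$ with index at least $m$. Young's inequality and~\eqref{eq:f} give
\begin{align}
\|S^{T'}g\|_1&\le\delta\sqrt{T_1J}+O(\delta)=O(\delta R/\nu)=O(\delta+1/\nu),\label{eq:tail1}\\
\|S^{T'}g\|_2&\le\delta\sqrt J+O(\delta)\|\ell\|_2=O\big(\delta R/\sqrt T\big).\label{eq:tail2}
\end{align}
The last step in~\eqref{eq:tail1} uses $\delta\Lambda\le1$. By~\eqref{eq:tail1}, there is a constant $c_2$ with
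\begin{equation}\label{eq:head}
\sum_{k<T'}g_k\ge\big(1-c_2(\delta+1/\nu)\big)\sqrt{J_0}.
\end{equation}
If $c_2(\delta+1/\nu)>1/2$, the lower bound in~\eqref{eq:main} is trivial for $c\ge2c_2$ and $\nu\ge3$. Otherwise,~\eqref{eq:head} and the Cauchy--Schwarz inequality give $\|g\|_2\ge\frac12\sqrt{J_0/T'}$. Since $T'=O(T)$, the bound~\eqref{eq:tail2} implies, for large $\nu$,
\begin{equation}\label{eq:hyp}
\|S^{T'}g\|_2\le\delta R^2\|g\|_2=R^{-2}\e^{-\Lambda'}\|g\|_2,\qquad\Lambda'=\Lambda-4\ln R .
\end{equation}

\emph{Lower bound: conclusion.}
Apply Lemma~\ref{lem:key} with the parameters $(\nu',T',\Lambda',R)$, and then both parts of Lemma~\ref{lem:Theta}. This yields
\[
\big(1-c_2(\delta+1/\nu)\big)^2J_0\le(1+R^{-2})^2\Big(\Theta(\nu',T',\Lambda')+\frac{T'}{R^2}\Big)J\le\big(1+O(\nu^{-1}\ln\nu)\big)\,\Theta J .
\]
Rearranging gives the lower bound in~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
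At any order,~\eqref{eq:f} and the Cauchy--Schwarz inequality give $\sqrt{J_0}-O(\delta)\le\sqrt{T_1J}$. Hence $\inf_\nu J^*\ge(1-o(1))J_0/T$. The reverse inequality follows from~\eqref{eq:limit}, since $\alpha$ can be arbitrarily large.

Multiplying $a$ and $N$ by $\q$ shows that $J^*$ is nonincreasing in $\nu$. The right-hand side of~\eqref{eq:limit} is strictly decreasing in $\alpha$ and equals $1+\gamma$ at $\alpha=\pi^{-1}\tan(\pi/(2+2\gamma))$. Applying~\eqref{eq:limit} with $\nu=\lfloor\alpha\Lambda\rfloor$, for $\alpha$ on either side of this value, proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poles}]
The rescaled poles lie in the right half-plane $\mathbb H$. After passing to a subsequence, we may assume that their empirical distribution converges to a probability measure $\mathsf m$ on the closure $\overline{\mathbb H}$ in the Riemann sphere. Let $\mathsf m_0$ be the uniform distribution on the stated segment. It suffices to prove $\mathsf m=\mathsf m_0$.

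By Theorem~\ref{thm:main}, $J(\F)\Theta/J_0\to1$. So the sequence $g$ from the proof of that theorem eventually satisfies~\eqref{eq:head} and~\eqref{eq:hyp}. Moreover, $T'/T\to1$, $\Lambda'/\Lambda\to1$ and
\[
\liminf\frac{\big|\sum_{k<T'}g_k\big|^2}{T\|g\|_2^2}\ge\frac2\pi\arctan(\pi\alpha).
\]
Let $\varphi$ be continuous on $\overline{\mathbb H}$ and superharmonic on $\mathbb H$. Put $p_0=1/(1+\pi^2\alpha^2)$ and take $\epsilon>0$ with $\epsilon\max|\varphi|\le p_0/2$. We apply Lemma~\ref{lem:key} to $g$ with
\[
\psi(w)=\frac{2T}\Lambda\Big(p_0+\epsilon\,\varphi\big(\tfrac T\Lambda(1-w)\big)\Big).
\]

Parametrize the support of $\mu$ by $w=\e^{-(\Lambda'+\ii\Lambda t)/T'}$ with $|t|\le\pi T'/\Lambda$, so that $d\mu=\Lambda\,dt/(2\pi)$. Locally uniformly in $t$,
\[
\frac T\Lambda(1-w)\to1+\ii t,\qquad\frac\Lambda{2T}P(w)\to\frac1{1+t^2}.
\]
Since $P(w)$ decreases in $|t|$ and $\psi\ge Tp_0/\Lambda$, the integrand $(P-\psi)_+$ eventually vanishes outside a fixed bounded interval of $t$. The $\kappa_1+1$ auxiliary poles of $g$ contribute $o(T)$ to~\eqref{eq:psi}. Dividing by $T$ and passing to the limit, we obtain
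\[
\frac2\pi\arctan(\pi\alpha)\le2\alpha\Big(p_0+\epsilon\int\varphi\,d\mathsf m\Big)+\frac1\pi\int_\R\Big(\frac1{1+t^2}-p_0-\epsilon\varphi(1+\ii t)\Big)_+dt .
\]
The two sides are equal at $\epsilon=0$. Hence the right derivative of the right-hand side at $\epsilon=0$ is nonnegative. By dominated convergence, this says that
\begin{equation}\label{eq:order}
\int\varphi\,d\mathsf m\ge\frac1{2\pi\alpha}\int_{-\pi\alpha}^{\pi\alpha}\varphi(1+\ii t)\,dt=\int\varphi\,d\mathsf m_0 .
\end{equation}

Transfer both measures to $\overline\D$ by the map $s\mapsto(s-1)/(s+1)$. The support of $\mathsf m_0$ becomes a compact circular arc $\mathcal I$ with connected complement. If $s_0\notin\mathcal I$, Runge's theorem~\cite[Chapter~13]{Rudin} gives a polynomial $p$ with $|p(s_0)|>1>\max_{\mathcal I}|p|$. Taking $\varphi=-|p|^k$ in~\eqref{eq:order} and letting $k\to\infty$ shows that $s_0$ is not in the support of $\mathsf m$. So $\mathsf m$ is supported on $\mathcal I$.

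Taking $\varphi=\pm\operatorname{Re}p$ for arbitrary polynomials $p$ shows that $\mathsf m$ and $\mathsf m_0$ give the same integral to every polynomial. By Mergelyan's theorem~\cite[Chapter~20]{Rudin}, polynomials are dense in the continuous functions on $\mathcal I$. Hence $\mathsf m=\mathsf m_0$.

Finally, if a sequence with real poles had $\liminf J(\F)/J^*=1$, the first part would apply to a subsequence. This is impossible, because $\mathsf m_0$ is not supported on the real axis.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:radius}]
For $|w|=1$ we have $(w-\lambda)(\bar w-\lambda)=(1-\lambda)^2+\lambda|1-w|^2$. Since $a$ is real, $|a(w)|^2=a(w)a(\bar w)$. Therefore
\[
\Big|\frac{a(w)}{a(1)}\Big|^2=\prod_{l=1}^\nu\Big|1+\frac{\lambda_l|1-w|^2}{(1-\lambda_l)^2}\Big|\le\Big(1+\frac{\rho|1-w|^2}{(1-\rho)^2}\Big)^\nu=\Big|\frac{a_\rho(w)}{a_\rho(1)}\Big|^2 .
\]
The new filter is thus the old one multiplied by a scalar function that equals one at $w=1$ and has modulus at most one on the unit circle. Its numerator is a constant multiple of $N$. Both claims follow.
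\end{proof}

\subsection{Proof of the probabilistic certificate}\label{sec:proofs-certificate}
\begin{proof}[Proof of Proposition~\ref{prop:certificate}]
All signals in~\eqref{eq:dae} vanish in the remote past, and $\Phi H=0$. Applying $\Phi$ gives, along every trajectory,
\begin{equation}\label{eq:residual}
r(t)=\sum_{k\ge1}\Phi_ke(t-k)-\sum_{k\ge1}\Phi_kG\omega(t-k).
\end{equation}
If the status is $\mathsf S_{ij}$ at times $t-T,\dots,t-1$, then $e$ vanishes at those times. The first sum is then bounded in modulus by $\sum_{k>T}\|\Phi_k\|\,\|e(t-k)\|$. This random variable has mean at most $\delta\bar e$. By Markov's inequality, it exceeds $2\delta\bar e/\beta$ with probability at most $\beta/2$.

The identity $\Phi H=0$ also gives $\Phi G=-\F\T_j$. By independence, the second sum is sub-Gaussian with parameter $\zeta_\omega\|\F\T_j\|_{\Ht}\le\zeta_\omega\sqrt{J(\F)}$. By the Chernoff bound, its modulus exceeds $\zeta_\omega\sqrt{2J(\F)\ln(4/\beta)}$ with probability at most $\beta/2$. Neither estimate conditions on the status, so a union bound completes the proof.
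\end{proof}

\section{Illustrative Examples}\label{sec:examples}
The numbers in this section are evaluations of the formulas above.

\subsection{The cost of a limited order}
Table~\ref{tab:limit} lists the limit~\eqref{eq:limit}. In the regime~\eqref{eq:regime}, a filter of order $\ln(1/\delta)$ has about $24\%$ more noise cost than the best filter of unrestricted order. Doubling the order reduces the excess to about $11\%$.

\begin{table}[h]
\centering
\caption{Limiting optimal cost relative to $J_0/T$}\label{tab:limit}
\begin{tabular}{lcccccc}
\toprule
$\alpha=\lim\nu/\ln(1/\delta)$&0.1&0.25&0.5&1&2&5\\
\midrule
$\lim TJ^*/J_0$&5.16&2.36&1.56&1.24&1.11&1.04\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A system with three modes}
Let $A_h$, $B_h$ and $W_h$ be zero, let $C_h=D_h=I_2$, and take
\[
E_1=(0,1)^\top,\qquad E_2=(1,1)^\top,\qquad E_3=(-1,1)^\top,\qquad j=1 .
\]
The static problem has the solution $z=(1,0)$, with $J_0=3$. Every $z\in\mathcal Z$ satisfies $zv_2=-zv_3$. So the absolute values in~\eqref{eq:constraints} cannot all be dropped when $n\ge3$, contrary to the comment following~\cite[Theorem~3.1]{DKM}.

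We may take $N_0=-(1,0,\q,0)$, which gives $\kappa=1$, $c_0=2$ and $c_1=0$. Choose $\nu=12$, $T=1001$ and $\Lambda_0=4\pi$ in~\eqref{eq:design}. Then
\[
\Delta\approx\frac{2000}\pi\sum_{l=-5}^{5}\frac1{4+l^2}\approx778 .
\]
The cost is $3/\Delta$, and Proposition~\ref{prop:design} shows that~\eqref{eq:settling} holds with $\delta=8\times10^{-6}$. Replacing $g$ in~\eqref{eq:Phi} by a moving average over $1000$ samples gives a design of order $1001$ with cost $3/1000$. The design of order $12$ is within $29\%$ of that cost.

\section{Conclusion and future directions}\label{sec:conclusion}
Under Assumption~\ref{as:main}, the optimal cost of a mode detection filter with free poles separates asymptotically into two factors. One is the value of a static problem and contains all the dependence on the plant. The other is an explicit function of the order, the settling time and the tolerance. Equally spaced poles on an arc attain this cost, and in the regime~\eqref{eq:regime} their limiting distribution is the only optimal one.

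Three questions remain open here. The first is the exact value of $J^*$ at small order, where the degree needed for decoupling is no longer negligible. The second is the rate in the case $J_0=0$, in which the noise can be cancelled at zero frequency. The third is the corresponding law when the budget limits the total number of states of the bank and the filters may share states.

\end{document}
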